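# A sharp threshold for perfect simulation by thinning of a continuous one-dimensional loss network with large capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perfect simulation of a loss network on $\mathbb R$ by thinning requires that the offered calls determine the carried ones. We find the load at which this stops being true, to first order as the capacity $C$ grows. Let calls arrive at rate $\lambda$, and let their length have mean $\rho_1$ and a bounded density with bounded support. If $C$ is large and $\lambda\rho_1\le C-3\sqrt{C\log C}$, a pruned clan of ancestors is finite and gives a perfect sample. If $\lambda\rho_1/C$ tends to a finite limit greater than one, then for large $C$ the reversible stationary network is not a function of the offered calls.

## 1. Introduction

In the continuous loss network of Kelly (1991), the real line is a cable of capacity $C$ and a call is an interval of it. Left endpoints of calls are offered according to a Poisson process of rate $\lambda$ per unit of length and time. Each call has an independent length with law $\pi$, whose first two moments are $\rho_1$ and $\rho_2$, and an independent exponential duration of mean one. A call is carried if it finds fewer than $C$ calls at each of its points, and is lost otherwise. The natural equilibrium is an $M/G/\infty$ queue, read along the cable and conditioned never to exceed $C$. Ferrari and Garcia (1998) studied this measure and Kelly's conjecture that it is the only invariant one.

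Fernández, Ferrari and Garcia (2002) sample the equilibrium by the *Backward-Forward Algorithm*. It explores the *free process* of offered calls backward in time, collects the *clan of ancestors* of a window, and then *cleans* the clan by erasing the lost calls. They showed that the clan is finite for $\lambda<1/(\rho_2+\rho_1+1)$. Garcia and Marić (2005), improving their earlier bound $1/(\rho_1+\sqrt{\rho_2})$, reached
$$\lambda<\frac{4}{3\rho_1+\sqrt{\rho_1^2+8\rho_2}}.\tag{1.1}$$
Their simulations suggest that the clan becomes infinite near $2.82/(\rho_1+\sqrt{\rho_2})$.

None of these values involves $C$, and an infinite clan only shows that one particular exploration fails. The limit of the method is the rate at which the free process, known in its entirety, no longer determines the carried calls. We prove that, for large capacity, this happens at
$$\lambda\sim C/\rho_1.\tag{1.2}$$

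Suppose first that $\pi$ has bounded support, $C$ is large and $\lambda\rho_1\le C-3\sqrt{C\log C}$. Then the free process has exactly one cleaning, and a finite exploration finds it in any window (Theorem 4.3).

The main result is the converse (Theorem 7.6). It assumes that
$$\text{the support of }\pi\text{ is bounded and infinite, and }\ \pi((0,r])=O(r)\ \text{ as } r\to0.\tag{H}$$
This covers every bounded density with bounded support, including all the uniform and Beta laws simulated by Garcia and Marić. It does not cover calls of fixed length. Let $C\to\infty$ and $\lambda/C\to\kappa\in(1/\rho_1,\infty)$. Start two networks from independent equilibrium configurations and offer them the same calls, with the same durations. With probability tending to one, uniformly in $t$, they differ at time $t$ in at least $\delta C$ of the calls through the origin, where $\delta>0$ does not depend on $C$. Consequently, for large $C$, the stationary network is not a function of the free process, and the free process almost surely has more than one cleaning. For $\pi=U(0,1)$, where (1.1) gives a value close to $1.25$, the threshold is asymptotic to $2C$.

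The mechanism is the following. Removing one call creates a unit jump in the difference between the two loads. An overloaded cable soon becomes saturated on both sides of the jump, and this forces different decisions. New calls cannot cancel the jump, because their endpoints fall elsewhere. One disagreement therefore produces a number of new ones which is unbounded as $C\to\infty$.

A finite loss network with Poisson input cannot behave in this way, since its free process empties from time to time. For finite networks, Blanchet and Dong (2015) detect coalescence from periods in which the free process stays below capacity, and Section 4 is a local version of their idea. Persistent disagreement under common noise is known as damage spreading. It was observed numerically in one dimension by Hinrichsen and Domany (1997), and Bernard, Chanal and Krauth (2010) identified it as an obstacle to coupling from the past. Testing measurability with two copies is the bivariate uniqueness criterion of Aldous and Bandyopadhyay (2005). We know of no earlier proof of this phenomenon for a loss network on the line.

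Some tools are borrowed. Proposition 5.3 is a continuum form of the limit theorem of Kelly (1986), and its last step is in the spirit of Holley and Stroock (1977). The control of time averages by Dirichlet forms comes from hydrodynamic limits (Kipnis and Landim, 1999).

## 2. Loss networks

Let $\pi$ be a law on $(0,\infty)$ with bounded support. Changing the unit of length preserves $\lambda\rho_1$, so we take $\max\operatorname{supp}\pi=1$. A *call* is an interval $\gamma=[x,x+u)$, identified with $(x,u)\in\mathbb R\times(0,1]$. Put $|\gamma|=u$ and $m(d\gamma)=dx\,\pi(du)$. Let $\Lambda_L$ be the set of calls meeting $[-L,L]$, so that $m(\Lambda_L)=2L+\rho_1$.

Let $\eta$ be a set of calls with finitely many members in each $\Lambda_L$. Its *load* $\ell_\eta(x)$ is the number of its calls containing $x$, and $\eta$ is a *configuration* if $\ell_\eta\le C$. The saturated points and the acceptable calls are
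$$Z(\eta)=\{x:\ell_\eta(x)=C\},\qquad A(\eta)=\{\gamma:\gamma\cap Z(\eta)=\emptyset\}.$$
The network has generator
$$\mathcal Lf(\eta)=\lambda\int_{A(\eta)}\big(f(\eta+\gamma)-f(\eta)\big)\,m(d\gamma)+\sum_{\gamma\in\eta}\big(f(\eta-\gamma)-f(\eta)\big).\tag{2.1}$$

An *equilibrium measure* is a probability $\mu$ on configurations which satisfies detailed balance: for all measurable $F\ge0$,
$$\int\sum_{\gamma\in\eta}F(\gamma,\eta-\gamma)\,\mu(d\eta)=\lambda\iint_{A(\eta)}F(\gamma,\eta)\,m(d\gamma)\,\mu(d\eta).\tag{2.2}$$
This is the Georgii–Nguyen–Zessin equation. It holds for every local limit point of the Poisson processes of intensity $\lambda m$ on $\Lambda_L$ conditioned on $\ell_\eta\le C$. Such limit points exist because the interaction is repulsive and of finite range (see Dereudre, 2019). Translates of equilibrium measures are equilibrium measures. We do not need uniqueness.

The *network confined to* $\Lambda_L$ has births and deaths only in $\Lambda_L$. By (2.2) it is reversible for $\mu$, with Dirichlet form
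$$\mathcal E_L(f)=\lambda\iint_{A(\eta)\cap\Lambda_L}\big(f(\eta+\gamma)-f(\eta)\big)^2\,m(d\gamma)\,\mu(d\eta).$$
Bounded functions are a core for this form. We use the Feynman–Kac bound for the confined network $X$. If $V$ is bounded and $\mathcal E_L(f)+\mu(Vf^2)\ge a\,\mu(f^2)$ for all bounded $f$, then
$$f\mapsto\mathbb E_{\,\cdot}\Big[e^{-\int_0^tV(X_s)\,ds}f(X_t)\Big]\quad\text{has norm at most }e^{-at}\text{ in }L^2(\mu).\tag{2.3}$$

## 3. Graphical construction and cleanings

The free process $\mathbf R$ is a Poisson process of triples $(\gamma,t,s)$, with $t\in\mathbb R$ and $s>0$, of intensity $\lambda\,m(d\gamma)\,dt\,e^{-s}ds$. A triple is identified with the rectangle $\gamma\times[t,t+s)$, which has basis $\gamma$, birth time $t$ and lifetime $s$. Every bounded set meets finitely many rectangles. The *ancestors* of a rectangle are the older rectangles that intersect it.

A *cleaning* is a subset $\mathbf K\subset\mathbf R$ that obeys the loss rule: a rectangle belongs to $\mathbf K$ if and only if, at its birth, each point of its basis is covered by fewer than $C$ older rectangles of $\mathbf K$.

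Call a time interval of length $t$ *$L$-sealed* if each of $(-L,-L/2)$ and $(L/2,L)$ contains an integer covered by no call offered during that interval. No call contains two integers, so
$$\mathbb P(\text{not }L\text{-sealed})\le2(1-e^{-\lambda t})^{L/2-1}.\tag{3.1}$$
During a sealed interval, the evolution in $[-L/2,L/2]$ depends only on the initial and offered calls of $\Lambda_L$ and their lifetimes. It coincides there with the evolution of the confined network.

This constructs the network from any configuration, whose calls receive independent exponential lifetimes. It also shows that equilibrium measures are invariant. When two networks are run together, they are offered the same rectangles, and a call present in both has the same lifetime in both. The pair is a Markov process. An offered call is *disputed* if exactly one of the two networks accepts it.

Start the network at time $-t$ from an equilibrium measure $\mu$, independently of the rectangles born later. The resulting laws are consistent as $t$ grows. Their projective limit is a stationary network defined jointly with $\mathbf R$. By (2.2), the mean number of calls of $\Lambda_L$ present throughout a time interval of length $t$ is at most $\lambda m(\Lambda_L)e^{-t}$. Hence every carried call comes from a rectangle of $\mathbf R$. The carried rectangles form a cleaning, which we call the *stationary cleaning* associated with $\mu$.

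## 4. Backward-Forward Algorithm applied to the underloaded cable

A rectangle is *critical* if, at its birth, some point of its basis is covered by at least $C$ older rectangles of $\mathbf R$. A rectangle which is not critical belongs to every cleaning. This suggests the following algorithm for a bounded window.

- **Backward step.** Generate the rectangles that meet the window. For each new member of the family, generate its ancestors, and add them to the family only if that member is critical. The resulting family is the *pruned clan*.
- **Forward step.** Keep the members that are not critical. Apply the loss rule to the critical ones, in order of birth.

Each generation step samples a Poisson process of finite mass on a set of triples not yet explored. By König's lemma, the pruned clan is finite unless there is an infinite sequence of critical rectangles, each an ancestor of the previous one. We exclude such sequences when $C$ is large and
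$$\lambda\rho_1\le C-3\sqrt{C\log C}.\tag{4.1}$$

**Sub-criticality:** Let $T=(\log C)^2$. Divide the plane into boxes $[i,i+1)\times[jT,(j+1)T)$, indexed by $b=(i,j)\in\mathbb Z^2$ with the maximum norm. A box is *full* if one of its points is covered by at least $C$ rectangles of lifetime at most $T$.

We give each box a radius $k_b$. If the largest lifetime $s$ among rectangles with lower left corner in $b$ exceeds $T$, put $k_b=\lceil s/T\rceil$. Otherwise put $k_b=1$ if $b$ is full, and $k_b=0$ if it is not. Radii of boxes at mutual distance at least $3$ are independent, and
$$\mathbb P(k_b=k)\le\lambda Te^{-(k-1)T}\qquad(k\ge2).$$

In a full box, consider the lower left corner of the intersection of the box with $C$ covering rectangles. This point is specified by at most two rectangles, whose corners lie in a region of area $4T$. The Mecke formula and the Chernoff bound give
$$\mathbb P(b\text{ is full})\le(2+4\lambda T)^2\,\mathbb P\big(\mathrm{Poisson}(\lambda\rho_1)\ge C-2\big)\le C^{-5/2+o(1)}.$$
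Therefore, for large $C$ and uniformly under (4.1),
$$\chi:=81\sum_{k\ge1}k^4\,\mathbb P(k_b=k)^{1/2}<1.\tag{4.2}$$

Join two boxes of positive radius if $|b-b'|\le2k_b+2k_{b'}$. By Borel–Cantelli, this graph is locally finite. A critical rectangle has lifetime greater than $T$, or meets a rectangle of such lifetime, or meets a full box. In each case it lies within distance $2k_b$ of a box $b$ of positive radius. An infinite sequence of critical ancestors thus produces an infinite component, and so arbitrarily long geodesics from some box.

On a geodesic $b_0,\dots,b_n$, non-consecutive boxes are at distance greater than $4$. Apply Cauchy–Schwarz to the even and odd indices. The probability that such boxes have prescribed radii $k_0,\dots,k_n$ is then at most $\prod_i\mathbb P(k_b=k_i)^{1/2}$. Given $b_i$ and the radii, there are at most $81k_i^2k_{i+1}^2$ choices for $b_{i+1}$. The mean number of geodesics of length $n$ from a given box is therefore at most $\chi^{n+1}$, which tends to zero.

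Thus all pruned clans are finite, and the forward step defines the only cleaning.

Now start the network at time $-t$ from any invariant measure. With probability tending to one as $t\to\infty$, the pruned clan of the window is born after $-t$, and no initial call meets the clan or the window. On this event the network agrees with the cleaning in the window. We have proved the following.

**Theorem 4.3.** *Let $\pi$ have bounded support. If $C\ge C_0(\pi)$ and (4.1) holds, then almost surely $\mathbf R$ has exactly one cleaning and the pruned clan of every bounded window is finite. The invariant measure is unique, and the algorithm returns a perfect sample of it in the window.*

## 5. Studying the overloaded cable through almost reversible measures

From now on (H) holds and $\kappa>1/\rho_1$ is fixed. Limits are taken along sequences with $C\to\infty$ and $\lambda/C\to\kappa$. We omit the index of the sequence and assume $\kappa/2\le\lambda/C\le2\kappa$. Define $\theta>0$ and $r_*$ by
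$$\kappa\int ue^{-\theta u}\,\pi(du)=1,\qquad r_*(\gamma)=e^{-\theta|\gamma|}.\tag{5.1}$$

A sequence of probabilities $\nu=f^2\mu$ is *almost reversible* if each $\mu$ is an equilibrium measure, each $f$ is bounded and nonnegative, and $\mathcal E_L(f)/C\to0$ for every $L$. For such a sequence and every $L$,
$$\sup_{|F|\le1}\left|\int\Big[\frac1\lambda\sum_{\gamma\in\eta\cap\Lambda_L}F(\gamma,\eta-\gamma)-\int_{A(\eta)\cap\Lambda_L}F(\gamma,\eta)\,m(d\gamma)\Big]\nu(d\eta)\right|\to0.\tag{5.2}$$
Indeed, put $e=\mathcal E_L(f)/\lambda$. By (2.2), the inequality $|a^2-b^2|\le(a-b)^2+2b|a-b|$ and Cauchy–Schwarz, the supremum is at most $e+2\sqrt{e\,m(\Lambda_L)}$.

**Proposition 5.3.** *Under any sequence satisfying (5.2), the measure $\eta/\lambda$ converges in probability to $r_*m$, vaguely on $\mathbb R\times[0,1]$. Moreover, for every bounded Borel set of calls $B$,*
$$\int m(B\cap A(\eta))\,\nu(d\eta)\to\int_Br_*\,dm.$$

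*Proof:* **Step 1. Reduction to a deterministic limit.** Taking $F=1$ in (5.2) shows that $\eta/\lambda$ is tight. Let $\zeta$ belong to the support of a subsequential limit law. We must show that $\zeta=r_*m$.

Metrize vague convergence by
$$d(\zeta',\zeta'')=\sum_{j\ge1}2^{-j}\big(1\wedge|\zeta'(\varphi_j)-\zeta''(\varphi_j)|\big),$$
with suitable test functions $|\varphi_j|\le1$. Put $\Psi_k(\eta)=(1-k\,d(\eta/\lambda,\zeta))^+$. Along the subsequence $\liminf\nu(\Psi_k)>0$, and adding one call changes $\Psi_k$ by at most $k/\lambda$. Applying (5.2) to $F(\gamma,\eta)\Psi_k(\eta+\gamma)$ shows that $\Psi_k\nu/\nu(\Psi_k)$ also satisfies (5.2).

Let $k\to\infty$ slowly. We may then assume that $\eta/\lambda\to\zeta$ uniformly over a set of full $\nu$-measure.

**Step 2. Product form.** Let $P(\gamma_1,\dots,\gamma_k)$ be the $\nu$-probability that $\eta+\gamma_1+\dots+\gamma_k$ is a configuration. For continuous compactly supported $\varphi$ and $\psi$, apply (5.2) to $F(\gamma,\eta)=\varphi(\gamma)G(\eta+\gamma)$, where
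$$G(\xi)=\int\psi(\gamma_1,\dots,\gamma_k)\,\mathbf 1\{\xi+\gamma_1+\dots+\gamma_k\text{ is a configuration}\}\,dm^k.$$
The result is
$$\int(\varphi\otimes\psi)P\,dm^{k+1}=\zeta(\varphi)\int\psi P\,dm^k+o(1).$$
The case $k=0$ gives $\zeta=rm$ with $0\le r\le1$. By induction, $P\to r(\gamma_1)\cdots r(\gamma_k)$ in the weak-star topology of $L^\infty(m^k)$.

For a bounded function $\sigma$ on calls, put $\hat\sigma(x)=\int_{\gamma\ni x}\sigma\,dm$. This is a continuous function. Since the endpoints have no atoms under $m$, we have $\ell_\eta/C\to\kappa\hat r$ locally uniformly. In particular $\kappa\hat r\le1$.

Let $S=\{\kappa\hat r=1\}$. On compact sets disjoint from $S$, the spare capacity $C-\ell_\eta$ tends uniformly to infinity. Suppose that
$$\sum_{j\le l}\mathbf 1_{\gamma'_j}\le\sum_{i\le k}\mathbf 1_{\gamma_i}\quad\text{on a neighborhood of }S.\tag{5.4}$$
Then $P(\gamma_1,\dots,\gamma_k)\le P(\gamma'_1,\dots,\gamma'_l)$ for large $C$. Dominated convergence gives
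$$\prod_ir(\gamma_i)\le\prod_jr(\gamma'_j)\quad\text{for }m^{k+l}\text{-almost every tuple satisfying (5.4)}.\tag{5.5}$$
Empty families are allowed.

**Step 3. A lower bound for $r$.** Let $a=1/(4\kappa)$ and $x\in S$, so that $\hat r(x)=4a$. The calls which contain $x$ but not $[x-a,x+a]$ contribute at most $2a$ to $\hat r(x)$. Those with $r<a$ contribute at most $a$. Hence a set of calls of positive measure contain $[x-a,x+a]$ and have $r\ge a$.

For each integer $i$, at most $2/a+1$ intervals $(x-a,x+a)$ with $x\in S$ cover $S\cap[i,i+2]$. By (5.5), $r\ge a^{2/a+1}$ for almost every call inside $[i,i+2]$. Thus $y=-\log r$ is bounded.

**Step 4. Monotonicity.** We claim that, if $\sigma$ is bounded and vanishes outside some $\Lambda_L$, then
$$\hat\sigma\ge0\text{ on }S\quad\Longrightarrow\quad\int y\sigma\,dm\ge0.\tag{5.6}$$
Put $\sigma_1=\sigma^++\epsilon\mathbf 1_{\Lambda_{L+2}}$ and $\sigma_2=\sigma^-$. Sample Poisson families $(\gamma_i)$ and $(\gamma'_j)$ independently, with intensities $n\sigma_1m$ and $n\sigma_2m$.

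All the $\gamma_j'$ lie in $[-L-1,L+1]$. On a neighborhood of the part of $S$ in this interval, $\hat\sigma_1-\hat\sigma_2>\epsilon\rho_1/2$. By the Glivenko–Cantelli theorem, (5.4) holds with probability tending to one as $n\to\infty$. On that event (5.5) gives $\sum y(\gamma_i)\ge\sum y(\gamma'_j)$ almost surely. Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$. This proves (5.6).

**Step 5. Identification.** Put
$$\sigma=(r-r_*)\mathbf 1_{\Lambda_L},\qquad b_L=\int_{\Lambda_L\setminus\Lambda_{L-1}}|r-r_*|\,dm\le2.$$
By (5.1), $\kappa\hat r_*\equiv1$. So on $[-L,L]$ we have $\hat\sigma\le0$, with equality on $S$. Also $|\hat\sigma|\le b_L$ on $\{L<|x|\le L+1\}$, and $\hat\sigma=0$ beyond that set. It follows that
$$\int|\gamma|\,\sigma\,dm=\int\hat\sigma\,dx\le2b_L.$$

Let $\Gamma$ be the set of calls meeting $\{L\le|x|\le L+1\}$, so that $m(\Gamma)\le4$. Applying (5.6) to $\sigma+(b_L/\rho_1)\mathbf 1_\Gamma$ gives $\int y\sigma\,dm\ge-4\|y\|_\infty b_L/\rho_1$. Therefore
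$$\int_{\Lambda_L}(r-r_*)^2\,dm\le\int_{\Lambda_L}(r-r_*)\log\frac r{r_*}\,dm=\int(\theta|\gamma|-y)\,\sigma\,dm\le\Big(2\theta+\frac{4\|y\|_\infty}{\rho_1}\Big)b_L.$$
The right side is bounded in $L$, so $r-r_*\in L^2(m)$. This forces $b_L\to0$, and then $r=r_*$.

For the last assertion, return to the original sequence. Apply (5.2) to $\varphi(\gamma)\mathbf 1\{(\eta+\gamma)(\varphi)/\lambda\le m(\varphi)+1\}$, with $\varphi\ge0$ continuous and compactly supported. This gives $\int\varphi P\,dm\to\int\varphi r_*\,dm$. Since $0\le P\le1$, the convergence extends to $\varphi=\mathbf 1_B$. $\square$

**Detecting saturated points:** For two configurations put
$$\Delta(\eta,\xi)=m\{\gamma\in A(\eta)\triangle A(\xi):\gamma\subset(-3,3)\}.$$

**Proposition 5.7.** *For every nonempty open interval $J\subset(-1,1)$ there are a function $w_J$ with $|w_J|\le1$ and constants $c_J,v_J>0$ such that:*

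1. *$w_J(\eta)\le0$ if $Z(\eta)\cap J=\emptyset$;*
2. *$|w_J(\eta)-w_J(\xi)|\le c_J\Delta(\eta,\xi)$;*
3. *$\nu(w_J)\to3v_J$ along every almost reversible sequence.*

*Proof:* The support of $\pi$ is bounded and infinite, so it contains points $0<u_2<u_1$ with $u_1-u_2<|J|/4$. Let $\epsilon=(u_1-u_2)/3$ and let $x_0$ be the midpoint of $J$. Define
$$U_1=\{(x,u):0<x-x_0+u_2<\epsilon,\ |u-u_1|<\epsilon\},$$
$$U_2=\{(x,u):-2\epsilon<x-x_0+u_2<-\epsilon,\ |u-u_2|<\epsilon\},$$
$$w_J(\eta)=\frac{m(U_2\cap A(\eta))}{m(U_2)}-\frac{m(U_1\cap A(\eta))}{m(U_1)}.$$
We have $\gamma_1\subset\gamma_2\cup J$ for all $\gamma_1\in U_1$ and $\gamma_2\in U_2$. If $J$ has no saturated point, then either no call of $U_2$ is acceptable or all calls of $U_1$ are. This gives 1.

All these calls lie in $(-3,3)$, which gives 2. The calls of $U_1$ are longer than those of $U_2$, so 3 follows from Proposition 5.3 and $\theta>0$. $\square$

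The next statement turns limits of this kind into inequalities to which (2.3) applies.

**Proposition 5.8.** *Let $V=V_{C,\lambda}$ be functions with $|V|\le1$. Suppose that $\liminf\nu(V)>v$ along every almost reversible sequence. Then there is $L$ such that*
$$\mu(Vf^2)+\frac LC\,\mathcal E_L(f)\ge v\,\mu(f^2)$$
*whenever $C\ge L$, $|\lambda/C-\kappa|\le1/L$, $\mu$ is an equilibrium measure and $f$ is bounded.*

*Proof:* Otherwise choose a counterexample for each integer $L$. Replacing $f$ by $|f|$ and normalizing, we may assume $f\ge0$ and $\mu(f^2)=1$. Then $\mathcal E_L(f)/C\le(v+1)/L$. The counterexamples thus form an almost reversible sequence with $\nu(V)<v$, a contradiction. $\square$

## 6. Removing one call from the overloaded cable

*In this section only, time is measured in units of $1/C$.* Calls are then offered with intensity $(\lambda/C)m$ and die at rate $1/C$. The Dirichlet forms become $\mathcal E_L/C$, and (3.1) is uniform in $C$. The letters $c,c'$ denote positive constants that depend only on $\pi$ and $\kappa$.

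**Proposition 6.1.** *For each $J$ there is $b_J>0$ such that, for all $d,\tau>0$ and every almost reversible sequence,*
$$\limsup\ \sup_{0\le s\le\tau}\mathbb P_\nu\Big(\int_s^{s+d}w_J(X_t)\,dt\le v_Jd\Big)\le e^{-b_Jd}.$$

*Proof:* Let $E$ be the event in the statement. Take $L$ from Proposition 5.8 with $V=w_J$ and $v=2v_J$. Consider first the network confined to $\Lambda_{L'}$, where $L'\ge L$. By (2.3) with potential $w_J/L$,
$$\mathbb E_\mu[f(X_0)\,\mathbf 1_E\,f(X_{s+d})]\le e^{v_Jd/L}e^{-2v_Jd/L}.$$
By Cauchy–Schwarz, the left side differs from $\mathbb P_\nu(E)=\mathbb E_\mu[f(X_0)^2\mathbf 1_E]$ by at most
$$\big(\mathbb E_\mu[(f(X_0)-f(X_{s+d}))^2]\big)^{1/2}\le\big(2(\tau+d)\,\mathcal E_{L'}(f)/C\big)^{1/2}\to0.$$
Let $L'\to\infty$ and use (3.1). The result holds with $b_J=v_J/L$. $\square$

Call a call *long* if its length exceeds $0.9$. Let $B_i$ be the set of long calls with midpoint in $[\frac i{10}-\frac1{20},\frac i{10}+\frac1{20})$, and put $B^*=\bigcup_{|i|\le40}B_i$.

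Define $c_0>0$ by $3c_0=\kappa\int_{(0.9,1]}e^{-\theta u}\,\pi(du)$. A configuration is *$\epsilon$-spread* if every open interval $I\subset(-4,4)$ with $|I|\ge\epsilon$ contains at least $c_0C|I|$ left endpoints, and at least $c_0C|I|$ right endpoints, of its long calls. It is *well $\epsilon$-spread* if this holds with $2c_0$ in place of $c_0$.

By Proposition 5.3, applied to a finite grid of intervals, being well $\epsilon$-spread has probability tending to one along every almost reversible sequence. Note also that the capacity constraint allows at most $14C$ long calls in $\Lambda_5$.

**Proposition 6.2.** *Let $\epsilon\le0.1$. Run two networks for one unit of time from $\epsilon$-spread configurations $\xi$ and $\xi'$.*

1. *Suppose that $Z(\xi')$ meets $(-0.1,0.1)$ and $Z(\xi)$ does not meet $(-0.4,0.4)$. Then, for each $|j|\le1$, a call of $B_j$ is disputed with probability at least $c$.*
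2. *In all cases, a call of $B^*$ is disputed with probability at least $c\,\Delta(\xi,\xi')-c'\epsilon$.*

*Proof:* Let $x\in Z(\xi')\cap(-3,3)$. Let $a,b\in[\epsilon,0.1]$ be such that $(x-a,x+b)$ does not meet $Z(\xi)$. Let $B$ be a set of long calls with midpoints within $0.3$ of $x$. Consider the event that the following hold during $[0,1]$.

- Exactly two long calls of $\xi\cap\Lambda_5$ die, both before time $1/2$. One has its right endpoint in $(x-a,x)$, and the other has its left endpoint in $(x,x+b)$.
- No call of $\xi'$ containing $x$ dies.
- Exactly one call of $\Lambda_5$ is offered. It arrives after time $1/2$ and belongs to $B$.

The two dying calls do not contain $x$, so the first two conditions are compatible. The event has probability at least
$$(c_0Ca)(c_0Cb)\big(1-e^{-1/(2C)}\big)^2e^{-15}\cdot\frac{\lambda\,m(B)}{2C}\,e^{-\lambda m(\Lambda_5)/C}\ \ge\ c\,ab\,m(B).\tag{6.3}$$
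After the two deaths, the first network has no saturated point in $[x-0.9,x+0.9]$. The second is still saturated at $x$. The offered call contains $x$ and lies in that interval, so it is disputed. Taking $a=b=0.1$ and $B=B_j$ proves 1.

For 2, we may assume by symmetry that $A(\xi)\setminus A(\xi')$ accounts for at least half of $\Delta(\xi,\xi')$. Let $G$ be a component of $(-3,3)\setminus Z(\xi)$ that meets $Z(\xi')$. Let $r_G$ be the supremum, over $x\in G\cap Z(\xi')$, of the distance from $x$ to the nearer end of $G$.

A call inside $G$ that meets $Z(\xi')$ has an endpoint within $r_G$ of the corresponding end of $G$. By (H), these calls have measure at most
$$2r_G\,\pi((0,|G|])\le c'r_G|G|.$$
Since $\sum|G|\le6$, the components with $r_G\le2\epsilon$ contribute $O(\epsilon)$ in total.

In each remaining component choose $x\in Z(\xi')$ at distance at least $r_G/2$ from both ends. Let $a$ and $b$ be its distances to the two ends, truncated at $0.1$. Then $a,b\ge\epsilon$ and $ab\ge c\,r_G|G|$. Let $B\subset B^*$ consist of all long calls with midpoint within $0.3$ of $x$. The events above are disjoint for different components, because the two dying calls determine $G$. Summing (6.3) proves 2. $\square$

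**Sensitive configurations:** Fix $\tau>0$, $L\ge10$ and $N\ge1$. For $B\subset B^*$ and two networks run during $[0,\tau]$, put
$$Y_B(X,X')=\mathbf 1\{[0,\tau]\text{ is }L\text{-sealed}\}\cdot\min\{N,\ \text{number of disputed calls in }B\}.$$
For networks receiving the same offers, $Y_B$ satisfies the triangle inequality. It depends only on the initial and offered calls of $\Lambda_L$ and their lifetimes.

For $\gamma\in X_0$, let $X^{\gamma,s}$ be the network obtained from $X$ by setting the lifetime of $\gamma$ equal to $s$, with all other randomness unchanged. Given numbers $p$ and $M$, put $M_B=p$ for $B\in\{B_{-1},B_0,B_1\}$ and $M_{B^*}=M$. A configuration $\eta$ is *sensitive* if, for each of these four sets $B$ and **every** $\gamma\in\eta\cap B_0$,
$$\frac1\tau\int_0^\tau\mathbb E_\eta\,Y_B(X,X^{\gamma,s})\,ds\ge M_B.\tag{6.4}$$
Sensitivity depends only on $\eta\cap\Lambda_L$.

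**Proposition 6.5.** *There is $p=p(\pi,\kappa)\in(0,1]$ with the following property. For every $M\ge1$ one can choose $\tau,L,N$ so that $\liminf\nu(\text{sensitive})\ge1/2$ along every almost reversible sequence.*

*Proof:* **Choice of scales.** Let $q$ be an integer to be fixed later. We define times $0=t_0<t_1<\dots<t_q$ recursively.

Given $t_{i-1}$, choose $\alpha_i\in(0,0.1)$ with $8\kappa\alpha_it_{i-1}\le1/10$. Choose a finite family $\mathcal J_i$ of open subintervals of $(0,1)$ such that every subinterval of $(0,1)$ of length $\alpha_i$ contains one of them. Then take $d_i=t_i-t_{i-1}$ so large that
$$\sum_{J\in\mathcal J_i}e^{-b_Jd_i}\le\frac1{100q},\qquad\min_{J\in\mathcal J_i}\frac{\kappa v_Jd_i}{2c_J}\ge\log10.\tag{6.6}$$
Let $J_0=(-0.1,0.1)$. Take $\tau\ge2t_q+10$ with $e^{-b_{J_0}\tau/2}\le1/10$, and put $\epsilon=1/\tau$.

Let $F_i(s)$ be the event that $\int_{s+t_{i-1}}^{s+t_i}w_J(X_t)\,dt\le v_Jd_i$ for some $J\in\mathcal J_i$. Call $\eta$ *regular* if it is well $\epsilon$-spread and
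$$\frac2\tau\int_0^{\tau/2}\mathbb P_\eta(F_i(s))\,ds\le\frac1{10}\quad(1\le i\le q),\qquad\mathbb P_\eta\Big(\int_0^{\tau/2}w_{J_0}(X_t)\,dt\le\frac{v_{J_0}\tau}2\Big)\le\frac12.\tag{6.7}$$
Proposition 6.1 and Markov's inequality give $\liminf\nu(\text{regular})\ge1-\frac1{10}-\frac15$. It remains to show that regular configurations are sensitive when $C$ is large.

Fix a regular $\eta$, a call $\gamma\in\eta\cap B_0$ and a time $s\le\tau/2$. Write $\tilde X=X^{\gamma,s}$, and let $n_B(s)$ be the number of calls of $B$ disputed between $X$ and $\tilde X$ during $[0,\tau]$. Let $\Omega$ be the event that:

- $\gamma$ is alive in $X$ at time $\tau$;
- no call of $\Lambda_5$ offered during $[0,\tau]$ dies by time $\tau$;
- both networks are $\epsilon$-spread throughout $[0,\tau]$.

The mean number of deaths among the initial long calls of $\Lambda_5$ is at most $14\tau$, whereas losing the spread property takes order $C$ such deaths. Hence $\mathbb P_\eta(\Omega)=1-o(1)$. This error, and those below, are uniform in $\eta$, $\gamma$ and $s$.

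**The disagreement moves.** The call $\gamma$ contains $(-0.4,0.4)$. If it is alive in $X_s$, then $\tilde X_s=X_s-\gamma$ has no saturated point in that interval. By the Markov property and Proposition 6.2(1), for $|j|\le1$,
$$\mathbb E_\eta\,n_{B_j}(s)\ge c\,\mathbb P_\eta\big(Z(X_s)\cap J_0\ne\emptyset\big)-o(1).$$
The indicator of the last event is at least $w_{J_0}(X_s)$. So (6.7) gives
$$\frac1\tau\int_0^{\tau/2}\mathbb E_\eta\,n_{B_j}(s)\,ds\ge\frac{c\,v_{J_0}}4-o(1).\tag{6.8}$$
Put $p=\min\{1,cv_{J_0}/8\}$. This number does not depend on $q$ or $M$.

**The disagreement multiplies.** Let $z\in(0.4,0.55)$ be the right endpoint of $\gamma$. Put
$$g_t=\ell_{X_t}-\ell_{\tilde X_t},\qquad\Delta_t=\Delta(X_t,\tilde X_t).$$
On $\Omega$ and for $t\in[s,\tau]$, the function $g_t$ coincides on $[-5,5]$ with $\mathbf 1_\gamma$ plus a signed sum of indicators of disputed calls.

Consider stage $i$, the time interval $(s+t_{i-1},s+t_i]$. Let $H_i$ be the event that a call with an endpoint within $\alpha_i$ of $z$ is offered during $[s,s+t_{i-1}]$. The choice of $\alpha_i$ gives $\mathbb P(H_i)\le1/10$.

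On $\Omega\setminus H_i$, at the start of the stage, $g$ is constant on each of $(z-\alpha_i,z)$ and $(z,z+\alpha_i)$. The two values differ by one. Thus $g$ is a nonzero constant on some $J\in\mathcal J_i$.

Suppose in addition that no call inside $(-3,3)$ is disputed during the stage. Then $g$ keeps its value on $J$, and so one of the two networks has no saturated point in $J$. By Proposition 5.7, $w_J(X_t)\le c_J\Delta_t$ throughout the stage. Outside $F_i(s)$, the second inequality of (6.6) now yields
$$\frac\lambda C\int_{s+t_{i-1}}^{s+t_i}\Delta_t\,dt\ge\log10.\tag{6.9}$$

The left side of (6.9) is the compensator of the number of disputed calls inside $(-3,3)$ during the stage. The process $\mathbf 1\{\text{no such call so far}\}\exp(\text{compensator})$ is a martingale of mean one. Hence the probability that (6.9) holds and no such call occurs is at most $1/10$.

We conclude that stage $i$ contains a disputed call inside $(-3,3)$ with probability at least $\frac8{10}-\mathbb P_\eta(F_i(s))-o(1)$. Sum over $i$ and use (6.7). For large $C$,
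$$\frac2\tau\int_0^{\tau/2}\mathbb E_\eta\Big[\frac\lambda C\int_s^{s+t_q}\Delta_t\,dt\Big]ds\ge\frac q2.$$

On the other hand, since $s+t_q+1\le\tau$,
$$n_{B^*}(s)\ge\int_s^{s+t_q}\mathbf 1\{\text{a call of }B^*\text{ is disputed during }(t,t+1]\}\,dt.$$
Apply Proposition 6.2(2) at each time $t$, and recall that $\epsilon t_q\le1$. We obtain
$$\frac1\tau\int_0^{\tau/2}\mathbb E_\eta\,n_{B^*}(s)\,ds\ge cq-c'-o(1).\tag{6.10}$$
The constants do not depend on $q$. Fix $q$ so that $cq-c'\ge M+1$.

**Truncation.** The number $n$ of calls of $B^*$ offered during $[0,\tau]$ is Poisson with bounded mean, and
$$0\le n_B(s)-Y_B(X,\tilde X)\le n\,\mathbf 1\{n>N\text{ or }[0,\tau]\text{ is not }L\text{-sealed}\}.$$
By (3.1), we can choose $L$ and $N$, independently of $C$, so that the right side has mean at most $p/2$. Then (6.8) and (6.10) give (6.4) for large $C$. $\square$

## 7. Comparing the disagreements with an oriented percolation. Critical value.

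We return to the original unit of time. Take $p$ from Proposition 6.5 and put
$$\beta=p/2000,\qquad M=162000\,\beta^{-41}.$$
Let $\tau,L,N$ correspond to this $M$. The variables $Y_B$ now refer to a time interval of length $h=\tau/C$.

Sensitivity concerns a single removed call. The next statement shows that it produces disagreements with any second network, however different that network is elsewhere.

**Proposition 7.1.** *Let $X_0=\eta$ be sensitive and let $X'_0=\eta'$ be any configuration. Suppose that $\eta\setminus\eta'$ contains $k$ calls of $B_0$, where $kh\le p/(2N)$. Then $\mathbb E\,Y_B(X,X')\ge khM_B/2$ for each of the four sets $B$.*

*Proof:* Fix $k$ such calls. Let $\Omega_0$ be the event that none of them dies by time $h$, and $\Omega_\gamma$ the event that only $\gamma$ does. Neither $X^{\gamma,s}$ nor $X'$ depends on the original lifetime of $\gamma$. Hence
$$\mathbb E[Y_B(X,X');\Omega_\gamma]=\int_0^he^{h-s}\,\mathbb E[Y_B(X^{\gamma,s},X');\Omega_0]\,ds.$$
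Since $kh\le1$, we also have
$$\mathbb E[Y_B(X,X');\Omega_0]\ge\sum_\gamma\int_0^h\mathbb E[Y_B(X,X');\Omega_0]\,ds.$$
Add these contributions. The triangle inequality, the bound $\mathbb P(\Omega_0^c)\le kh$ and (6.4) give
$$\mathbb E\,Y_B(X,X')\ge\sum_\gamma\int_0^h\mathbb E[Y_B(X,X^{\gamma,s});\Omega_0]\,ds\ge kh(M_B-Nkh)\ge khM_B/2.\qquad\square$$

From now on, $X$ and $X'$ start at time $0$ from independent samples of an equilibrium measure $\mu$. Each of them is stationary. Fix $t_*\in[0,84)$ and put $T_n=[t_*+n,t_*+n+1)$ for $n\ge0$. We use the following notation.

- A configuration is *sensitive at $i$* if its translate by $-i/10$ is sensitive.
- $D(i,n)$ is the number of calls of $B_i$ that belong to exactly one of the two networks throughout $T_n$.
- $Q_B(i,n)$ is the number of calls of the translate $B+i/10$ that are disputed during $T_n$.

A family of events $E(i,n)$ is *rare* if there is $b>0$ such that, for all large $C$, uniformly in $\mu$ and $t_*$,
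$$\mathbb P\Big(\bigcap_{(i,n)\in F}E(i,n)\Big)\le e^{-bC|F|}\quad\text{for every finite set }F.$$
It suffices to check this for sets $F$ whose points with equal $n$ are farther apart than a fixed constant. Indeed, every $F$ has such a subset of proportional size.

Shifting the indices preserves rarity. So does taking the union of $j$ rare families, for which the bound becomes $j^{|F|}e^{-bC|F|/j}$.

**Proposition 7.2.** *Let $d=aC$, with $0<a\le p/(2N\tau)$ fixed. The following families are rare:*

1. *$X$ is sensitive at $i$ during less than a quarter of $T_n$ (and likewise for $X'$);*
2. *$D(i,n)\ge d$ and $Q_B(i,n)<M_Bd/80$, for each of the four sets $B$;*
3. *$Q_{B_0}(i,n)\ge d$ and $D(i,n+1)<d/25$. In this item, any fixed $a>0$ is allowed.*

*Proof:* **1.** By Proposition 6.5, we can apply Proposition 5.8 to the indicator of sensitivity with $v=2/5$. Call the resulting constant $L_1$. Let $V_i$ be the indicator of sensitivity at $i$.

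Take $F$ such that the sets $\Lambda_{L_1}+i/10$ are disjoint within each row $F_n=\{i:(i,n)\in F\}$. Summing the translated inequalities gives, for all large $L'$,
$$\mathcal E_{L'}(f)+\frac C{L_1}\sum_{i\in F_n}\mu(V_if^2)\ge\frac{2C|F_n|}{5L_1}\,\mu(f^2).$$
Apply (2.3) in each $T_n$, and let $L'\to\infty$ using (3.1). This gives
$$\mathbb E\exp\Big(-\frac C{L_1}\sum_{(i,n)\in F}\int_{T_n}V_i(X_t)\,dt\Big)\le e^{-2C|F|/(5L_1)}.$$
Since $1/4<2/5$, Markov's inequality proves 1.

**2.** Put $k=\lceil d/2\rceil$, so that $kh\le p/(2N)$ for large $C$. Let $I_i(t)$ be the indicator that $X_t$ is sensitive at $i$ and $X_t\setminus X'_t$ contains at least $k$ calls of $B_i$. Let $Y_i(t)$ be the variable $Y_B(X,X')$ translated by $i/10$ and to the time interval $[t,t+h]$.

Take $F$ such that the sets $\Lambda_L+i/10$ are disjoint within each row. Given the history of the pair up to time $t$, the variables $Y_i(t)$, $i\in F_n$, are independent. By Proposition 7.1 and the inequality $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of
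$$\exp\Big(\frac1N\sum_{i\in F_n}\Big[\frac{khM_B}4I_i(t)-Y_i(t)\Big]\Big)$$
is at most one.

Fix $u\in[0,h)$. Iterate this bound over the consecutive intervals of length $h$ that start at $t_*+n+u+jh$, $j\ge0$, and lie in $T_n$. Then iterate over $n$. Within $T_n$, the sum of the $Y_i$ is at most $Q_B(i,n)$. Averaging the exponent over $u$ and using Jensen's inequality, we get
$$\mathbb E\exp\Big(\frac1N\sum_{(i,n)\in F}\Big[\frac{kM_B}4\int_{t_*+n}^{t_*+n+1-h}I_i(t)\,dt-Q_B(i,n)\Big]\Big)\le1.\tag{7.3}$$

If the integral is at least $1/5$ and $Q_B(i,n)<M_Bd/80$, the bracket is at least $M_Bd/80$. These events therefore form a rare family. The same holds with $X$ and $X'$ exchanged.

If $D(i,n)\ge d$, one of the networks has $k$ calls of $B_i$ that the other lacks throughout $T_n$. Outside the events of item 1, the corresponding integral is at least $1/4-h\ge1/5$. This proves 2.

**3.** Examine in order of birth the calls offered in the sets $B_i\times T_n$, $(i,n)\in F$. The lifetime of each is independent of all earlier data and of whether the call is disputed. Let $Q'(i,n)$ count the disputed calls in $B_i\times T_n$ with lifetime greater than $2$. Then $Q'(i,n)\le D(i,n+1)$.

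Since $e^{0.08}\big(1-e^{-2}(1-e^{-1})\big)<1$, successive conditioning gives
$$\mathbb E\exp\sum_{(i,n)\in F}\big(0.08\,Q_{B_0}(i,n)-Q'(i,n)\big)\le1.$$
On the event of item 3, the summand is at least $0.04\,d$. $\square$

**Survival of the disagreement:** Combine items 2 and 3, and recall that $B^*$ consists of $81$ sets $B_j$. For each level $d$ allowed in item 2, outside a rare family of events, $D(i,n)\ge d$ implies both
$$\min_{|j-i|\le1}D(j,n+1)\ge\beta d\qquad\text{and}\qquad\max_{|j-i|\le40}D(j,n+1)\ge\frac{Md}{80\cdot81\cdot25}=\beta^{-41}d.\tag{7.4}$$

Fix $\delta$ with
$$0<\delta<\min\Big\{\frac{\beta^{41}p}{2N\tau},\ \kappa e^{-85}\int_{B_0}r_*\,dm\Big\}.$$
Suppose that $D(i,n)\ge\delta C$. Use the second part of (7.4) once. Then use the first part $41$ times, to move from the resulting index $j$ to $i-1$ or to $i+1$. Only boundedly many levels and shifts are involved. Therefore the events
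$$E(i,n)=\Big\{D(i,n)\ge\delta C,\ \min_\pm D(i\pm1,n+42)<\delta C\Big\}\tag{7.5}$$
form a rare family.

Given $t\ge0$, write $t=t_*+84l$ with $l$ an integer and $t_*\in[0,84)$. Declare the site $(u,v)\in\{0,\dots,l\}^2$ *closed* if $E(u-v,42(u+v))$ occurs. Let $\mathcal C$ be the set of sites reached from $(0,0)$ by up-right paths whose sites, except possibly the last, are not closed.

We use the usual contour argument (Durrett, 1984). Suppose that $(l,l)\notin\mathcal C$. The edges separating $\mathcal C$ from the component of $(l,l)$ in its complement are crossed by a self-avoiding dual path. This path runs from the upper left boundary of the square to the lower right boundary.

If the path has $k$ steps, at least $k/2$ of them go right or down. Each such step crosses an oriented edge leaving $\mathcal C$, whose initial site is closed. The path thus specifies at least $k/4$ closed sites. It must start within distance $k$ of $(0,0)$ or $(l,l)$, so there are at most $4k3^k$ such paths. Hence, uniformly in $t$,
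$$\mathbb P\big((l,l)\notin\mathcal C\big)\le\sum_{k\ge1}4k3^ke^{-bCk/4}\to0.$$

The two initial configurations almost surely have no call in common. So $D(0,0)$ is at least the number of calls of $X_0\cap B_0$ that survive until time $85$. By Proposition 5.3 with $\nu=\mu$, and by the choice of $\delta$, this number is at least $\delta C$ with probability tending to one.

If $D(0,0)\ge\delta C$ and $(l,l)\in\mathcal C$, then $D(0,84l)\ge\delta C$. Every call of $B_0$ contains the origin. Thus, with probability tending to one uniformly in $t$, the networks differ at time $t$ in at least $\delta C$ calls through the origin.

**Passing to the infinite past:** Fix $C$ and $\lambda$, and let $\mathbf K$ be the stationary cleaning associated with $\mu$. Number the rectangles of $\mathbf R$ that cover $(0,0)$ from youngest to oldest. Let $W$ be the set of numbers of those in $\mathbf K$. This variable takes countably many values.

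Let $\mathcal F_t$ be generated by the rectangles born after $-t$. By martingale convergence and Scheffé's lemma, the conditional law of $W$ given $\mathcal F_t$ converges almost surely, in total variation, to its conditional law given $\mathbf R$.

The state at time $-t$, with its residual lifetimes, is independent of $\mathcal F_t$. So two copies that are conditionally independent given $\mathcal F_t$ evolve after $-t$ exactly as the pair $(X,X')$. In each copy, the probability that a rectangle born before $-t$ covers $(0,0)$ is at most $\lambda\rho_1e^{-t}$. Let $t\to\infty$. For copies $W,W'$ that are conditionally independent given $\mathbf R$, we obtain
$$\mathbb P(|W\triangle W'|\ge\delta C)\ge\inf_{t\ge0}\mathbb P\big(\#\{\gamma\in X_t\triangle X'_t:0\in\gamma\}\ge\delta C\big).$$

If $\mathbf K$ were a function of $\mathbf R$, the left side would vanish. Finally, the event that $\mathbf R$ has at least two cleanings is analytic, hence measurable, and it is translation invariant. Its probability is positive for large $C$, and therefore equal to one by ergodicity of $\mathbf R$. This completes the proof of the main result.

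**Theorem 7.6.** *Assume (H) and let $1/\rho_1<\kappa<\infty$. There is $\delta=\delta(\pi,\kappa)>0$ such that the following hold as $C\to\infty$ and $\lambda/C\to\kappa$, for any choice of equilibrium measures.*

*(a) If $X$ and $X'$ start from independent equilibrium configurations and are offered the same rectangles, then*
$$\inf_{t\ge0}\mathbb P\big(\#\{\gamma\in X_t\triangle X'_t:0\in\gamma\}\ge\delta C\big)\to1.$$

*(b) Let $\mathbf K$ and $\mathbf K'$ be copies of the stationary cleaning that are conditionally independent given $\mathbf R$. With probability tending to one, at least $\delta C$ rectangles of $\mathbf K\triangle\mathbf K'$ cover $(0,0)$.*

*(c) For all large $C$, the stationary cleaning is not a measurable function of $\mathbf R$, and almost surely $\mathbf R$ has more than one cleaning.*

## 8. Conclusion

Under (H), Theorems 4.3 and 7.6 locate the limit of perfect simulation by thinning at $\lambda\rho_1=C$, to first order in $C$. Below this load, the clan of ancestors may be infinite, but only a finite part of it matters.

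Above this load, the free process does not contain the required information. Consider any procedure on the infinite cable that inspects $\mathbf R$ and stops only when the inspected rectangles force the state at the origin. By Theorem 7.6(b), it runs forever with probability tending to one. This applies to every refinement of the Backward-Forward Algorithm. It also applies to the upper and lower processes of Kendall and Møller (2000), when they are built on this free process.

The theorem concerns the dependence of the network on its input. It is compatible with uniqueness of the invariant measure, and it does not exclude samplers based on other constructions. We have not treated the overloaded cable with calls of fixed length, with small capacity, or with $\lambda/C\to\infty$. We have also not determined the width of the transition around $C/\rho_1$.
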